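# Adaptive GLS estimation in unbalanced panel nonparametric regression

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C13, C14, C23

*Keywords:* Unbalanced panel, Nonparametric regression, Cross-sectional dependence, Generalized least squares, Missing data, Minimax bound

**Abstract.** A nonparametric regression on a common regressor, with fixed effects and an unknown cross-sectional covariance matrix, is observed on $N$ units over $T$ periods. Cells are missing independently, with probability at most $\delta\le 1/2$. We ask when a feasible estimate can be asymptotically equivalent to infeasible GLS. Let $\kappa\ge27$ bound the ratio of the largest error variance to the smallest eigenvalue of the covariance matrix, and put $\rho=\min\{1+\delta\kappa,(1-\delta)^{-N}\}$. For temporally independent data with sub-Gaussian linear errors, and series estimates with a moderate number of terms, the condition $N\rho/T\to0$ is shown to be necessary. It is also sufficient in two regimes. The first is unrestricted dependence, where it requires the expected number of complete periods to be of larger order than $N$. In the second, $\delta\kappa$ lies between $\log(N\kappa)$ and roughly $(N/\delta)^{1/2}$. There the threshold is attained, without logarithmic loss, by an iterated covariance estimate that needs no complete period.

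## 1. Introduction

Cross-sectional dependence can be turned to advantage in a long panel, because correlated disturbances can be made to offset one another. Parks (1967) proposed feasible generalized least squares (GLS) with an unrestricted cross-sectional covariance matrix, and Beck and Katz (1995) documented its unreliability unless the number of periods $T$ is large relative to the number of units $N$. Robinson (2012) developed GLS for a common nonparametric trend. Lee and Robinson (2015) did so for a nonparametric function of a common stochastic regressor, with $N$ fixed or increasing slowly with $T$. Their theory concerns balanced panels, whereas many panels have gaps. Schmidt (1977) studied a small system of regressions with unequal sample sizes, and Wansbeek and Kapteyn (1989) treated incomplete panels with a parametric error components structure.

The present paper asks how long an unbalanced panel must be before ignorance of the dependence ceases to matter. We use the model of Lee and Robinson (2015),

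$$Y_{it}=\lambda_i+m(Z_t)+U_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1}$$

with fixed effects $\lambda_i$ and unknown $m$. However, $Y_{it}$ is observed only when $i$ belongs to a random set $S_t$. For example, $Y_{it}$ might be the yield on a bond that does not trade every day, and $Z_t$ a policy rate. Each cell is missing with probability at most $\delta$. The covariance matrix $\Omega$ of the disturbances has no sparsity or factor structure, and is restricted only by a bound $\kappa$ on the ratio of its largest diagonal element to its smallest eigenvalue. Define

$$\rho_1=1+\delta\kappa,\qquad \rho_2=(1-\delta)^{-N},\qquad \rho=\min(\rho_1,\rho_2).\tag{2}$$

Our conditions include independent gaps, temporal independence and a limit on the number of series terms. Under them we obtain three conclusions.

First, no estimate of any kind matches infeasible GLS unless $N\rho/T\to0$.

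Second, when $\Omega$ is unrestricted this condition is also sufficient. It then reads $T(1-\delta)^N/N\to\infty$. Thus at any fixed missing rate, however small, $T$ must be exponential in $N$. No use of the incomplete periods improves on the threshold obtained by estimating $\Omega$ from the complete ones alone.

Third, the condition is sufficient when $\delta\kappa$ lies between $\log(N\kappa)$ and roughly $(N/\delta)^{1/2}$; Theorem 5 gives the exact range. In this regime there may be no complete period. Moreover the usual estimate of $\Omega$ from available pairs can have mean squared relative error of order $N\rho_1^2/T$. We construct an estimate whose sample size requirement is linear in $\rho_1$, by way of a tensor form of the correlation inequality of Harris (1960). Outside the two regimes our necessary and sufficient conditions differ, as described in Section 5.

There is a substantial literature on covariance estimation from incomplete vectors. Lounici (2014), Cai and Zhang (2016) and Abdalla (2023) obtained rates for the absolute error. GLS calls instead for small relative error, because its gains come from linear combinations with small variance. Verchand et al. (2026) considered relative error under a different mechanism, in which a fraction of the observations is missing not at random. Wang et al. (2019), Ayme et al. (2022) and Risebrow and Berrett (2026) gave minimax bounds for regression with missing covariates. We know of no published threshold for feasible GLS with random gaps, nor of a published relative error bound like that of Theorem 4.

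Section 2 introduces the assumptions and the infeasible estimate. Section 3 gives the lower bound. Section 4 constructs feasible estimates and states the threshold, and Section 5 records what remains open. Theorems are proved in Appendix A, using lemmas collected in Appendix B.

## 2. Infeasible GLS estimation

Write $Y_t$, $U_t$ and $\lambda$ for the $N$-vectors in (1), and $1_N$ for the vector of ones. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between symmetric matrices are in the positive semidefinite sense.

For $S\subset\{1,\dots,N\}$, let $\mathbb R^S$ be the set of $N$-vectors that vanish outside $S$. For a symmetric matrix $A$, let $A^S$ be the inverse of its $S\times S$ submatrix, padded with zeros to dimension $N\times N$. Multiplication by $A^{S_t}$ therefore involves only observed cells. Generalized inverses are used if a matrix is singular.

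All quantities may vary with $T$, except for a constant $C_0\ge3$. Generic positive constants $c$ and $C$ depend at most on $C_0$.

**Assumption 1.** $U_t=\Gamma e_t$, where $\Omega=\Gamma\Gamma'$ is nonsingular. The finite-dimensional vectors $e_t$ are independent and identically distributed (iid). Their elements are independent, with zero mean, unit variance and $E\exp(e_{it}^2/C_0)\le2$.

**Assumption 2.** The $Z_t$ are iid and always observed. The indicators $s_{it}=1(i\in S_t)$ are independent, with $P(s_{it}=0)=\delta_i\le\delta$, where $0<\delta\le1/2$. The arrays $\{Z_t\}$, $\{s_{it}\}$ and $\{e_t\}$ are mutually independent.

**Assumption 3.** If $\kappa<\infty$, then $\Omega\ge I_N$ and every diagonal element of $\Omega$ is at most $\kappa$. The value $\kappa=\infty$ signifies that $\Omega$ is unrestricted.

The unit lower bound fixes the scale of measurement. Strong dependence is permitted, since $\|\Omega\|$ can be of order $N\kappa$. The mean precision of the best linear combination available in one period is

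$$J=E\big(1_N'\Omega^{S_t}1_N\big).$$

**Assumption 4.** $m(z)=m_0+b(z)'\theta+r(z)$, where $b$ has dimension $K\ge1$, $Eb(Z_t)=0$, $Eb(Z_t)b(Z_t)'=I_K$, $Er(Z_t)=0$, $Eb(Z_t)r(Z_t)=0$, and

$$\sup_z\|b(z)\|^2\le C_0K,\qquad \sup_z r(z)^2\le C_0K/(TJ).$$

Our estimates depend only on the span of $(1,b')$, so the normalization of $b$ need not be known. The last inequality keeps squared bias within the order of the variance, and so admits the rate-optimal $K$. For splines, the uniform bounds follow from standard conditions (Huang, 2003).

**Assumption 5.** As $T\to\infty$, $\rho K(K+\log N)/T\to0$.

The fixed effects absorb $m_0$, so we estimate a contrast $\mu=m(z)-m(z_0)$. Put $d=b(z)-b(z_0)$, assumed nonzero, and $b_t=b(Z_t)$. Given a set of periods $\mathcal I$ and weight matrices $W_t$, let $(\hat\lambda,\hat\theta)$ minimize

$$\sum_{t\in\mathcal I}(Y_t-\lambda-1_Nb_t'\theta)'W_t(Y_t-\lambda-1_Nb_t'\theta),\tag{3}$$

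and estimate $\mu$ by $d'\hat\theta$. The infeasible GLS estimate $\tilde\mu$ uses all periods and $W_t=\Omega^{S_t}$. Define

$$V=\frac{\|d\|^2}{TJ},\qquad \mathcal N_T=\frac{1}{\|d\|(TJ)^{1/2}}\sum_{t=1}^T(d'b_t)\,1_N'\Omega^{S_t}U_t .$$

**Theorem 1.** *Under Assumptions 1–5, $\mathcal N_T$ converges in distribution to a standard normal variable, and*

$$\tilde\mu-\mu=r(z_0)-r(z)+V^{1/2}\{\mathcal N_T+o_p(1)\}.\tag{4}$$

Take as given the sequences $N$, $K$, $\delta$, $\kappa$, $b$ and the law of $Z_t$. We call an estimate $\hat\mu$ *adaptive* if $\hat\mu-\tilde\mu=o_p(V^{1/2})$ along every sequence of models satisfying Assumptions 1–4. It may use the bounds $\delta$ and $\kappa$, but not $\Omega$.

## 3. A lower bound for feasible estimates

The following bound holds in finite samples and applies to every function of the observations.

**Theorem 2.** *Let $N\ge8$ and $27\le\kappa\le\infty$. Let Assumption 2 hold with $\delta_i=\delta$ for all $i$, and put $\gamma=N\rho/(N\rho+T)$. There is a universal $c>0$ such that every estimate $\hat\mu$ satisfies*

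$$\sup E\min\left\{\frac{(\hat\mu-\mu)^2}{V},\ \frac1{c\gamma}\right\}\ge1+c\gamma .$$

*The supremum is over models satisfying Assumptions 1, 3 and 4 with Gaussian errors, $\lambda=0$ and $r=0$.*

Because the loss is bounded, the theorem rules out efficient limit distributions as well as efficient mean squared error.

The unfavourable model contains a group of units whose shocks nearly cancel, as when competitors divide a market of stable size. The group average is very precise, but only when the whole group is observed. We choose the group size so that this happens in about $T/\rho$ periods. Those periods then carry a fixed share of the information on $m$. Efficiency requires the group average to be adjusted for its correlation with about $N$ contrasts, and the data hold only about $T/\rho$ periods' worth of information on that correlation.

## 4. Feasible GLS estimation

We measure the error of an estimate $\hat\Omega$ only on the patterns that occur in the sample:

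$$\eta(\hat\Omega)=\max_{t\le T}\ \sup_{0\ne w\in\mathbb R^{S_t}}\frac{|w'(\hat\Omega-\Omega)w|}{w'\Omega w}.$$

Suppose $\hat\Omega$ is symmetric and is computed from the first $T_0$ periods, where $T_0$ is nonrandom. The feasible GLS estimate $\hat\mu$ is obtained from (3) using the periods $t>T_0$ and $W_t=\hat\Omega^{S_t}$.

**Theorem 3.** *Let Assumptions 1–5 hold.*

*(i) If $T_0=o(T)$ and $\eta(\hat\Omega)\to_p0$, then $\hat\mu-\tilde\mu=o_p(V^{1/2})$.*

*(ii) Suppose $\rho_2(N+K^2)/T\to0$, and take $T_0=\lceil\{T\rho_2(N+K^2)\}^{1/2}\rceil$. Let $\hat\Omega$ be the residual covariance matrix from least squares regression of $Y_t$ on $(1,b_t')$ over the complete periods among the first $T_0$. Then the conditions of (i) hold.*

When complete periods are scarce, it is common to estimate each covariance from the periods in which both units appear. To see the drawback, suppose that the means and $\delta_i=\delta$ are known. Let $\check\Omega$ have off-diagonal elements $T^{-1}(1-\delta)^{-2}\sum_ts_{it}s_{jt}U_{it}U_{jt}$, as in Lounici (2014).

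Let the units form independent Gaussian pairs, with variances $\kappa$ and covariance $\kappa-1$. Let $w_l$ be the unit vector that takes the difference within pair $l$, so that $w_l'\Omega w_l=1$. For $k\neq l$, the variable $w_k'\check\Omega w_l$ has mean zero and variance

$$\{1+\delta\kappa/(1-\delta)\}^2/T\ge\rho_1^2/T.$$

An independently drawn pattern contains of order $N$ complete pairs. The relative error of $\check\Omega$ on that pattern therefore has mean square at least of order $N\rho_1^2/T$.

We avoid the square by weighting the covariance estimating equations themselves. Suitable weights depend on $\Omega$, so we start from a heavily regularized version and repeatedly halve the regularization. For $\kappa<\infty$ and $0<\varepsilon<1$, put

$$N_*=N+K(K+\log T)+\rho_1\{(N\delta\log T)^{1/2}+\log T\},$$

$$L=\lceil\log_2(4N\kappa)\rceil,\quad \tau_j=2^{L-j},\quad h_j=2+2\delta\kappa/\tau_j,\quad n_j=\lceil h_jN_*/\varepsilon^2\rceil .$$

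Divide the first $T_0=2\sum_{j=1}^Ln_j$ periods into consecutive blocks $\mathcal I_1,\mathcal I_1',\dots,\mathcal I_L,\mathcal I_L'$, where $\mathcal I_j$ and $\mathcal I_j'$ each have length $n_j$. Since $\sum_jh_j\le2L+4\delta\kappa$,

$$T_0\le C(L+\rho_1)N_*/\varepsilon^2.\tag{5}$$

Set $\hat\Omega_0=0$. For $j=1,\dots,L$, put $W_t=(\hat\Omega_{j-1}+\tau_jI_N)^{S_t}$ and carry out two steps.

1. Compute $(\hat\lambda,\hat\theta)$ from (3) on $\mathcal I_j$, and put $\hat U_t=Y_t-\hat\lambda-1_Nb_t'\hat\theta$.
2. Let $\hat\Omega_j$ solve the linear equations

$$\sum_{t\in\mathcal I_j'}W_t\hat\Omega_jW_t=\sum_{t\in\mathcal I_j'}W_t\hat U_t\hat U_t'W_t.\tag{6}$$

Equation (6) has the form of a Gaussian scoring step (Anderson, 1973). Halving a ridge term has been used in spectral sparsification (Kapralov et al., 2017), and recursive preconditioning in private covariance estimation (Kamath et al., 2019). Our contribution is the following bound, which can apply when $T$ is far smaller than the number of elements of $\Omega$.

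**Theorem 4.** *Let Assumptions 1–4 hold with $\kappa<\infty$. There are constants $c$ and $C$ such that, if $\varepsilon\le c$ and $T_0\le T$,*

$$P\{\eta(\hat\Omega_L)>C\varepsilon\}\le C/T.$$

The reason for the improvement is as follows. Gaps inflate the variance of an efficient estimate of the mean, in a given direction, by a factor of at most $2\rho_1$. Lemma 1(ii) shows that the corresponding factor for a covariance is at most of the order of the product of two such factors. Lemma 1(iii) shows that the factor averages only $O(N_*/N)$ over the directions observable in a sample pattern. Hence only one of the two factors can be large throughout a row of the error matrix.

We can now state the threshold.

**Theorem 5.** *Let Assumption 5 hold, with $N\ge8$ and $27\le\kappa\le\infty$.*

*(i) If an adaptive estimate exists, then $N\rho/T\to0$.*

*(ii) An adaptive estimate exists if $\rho_2(N+K^2)/T\to0$, or if $\kappa<\infty$ and $(L+\rho_1)N_*/T\to0$.*

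*(iii) Suppose that either*

- *(a) $\rho_2=O(\rho_1)$, as holds when $\Omega$ is unrestricted; or*
- *(b) $\log(N\kappa)=O(\rho_1)$ and $\rho_1\{(N\delta\log T)^{1/2}+\log T\}=O(N)$.*

*Then an adaptive estimate exists if and only if*

$$\frac NT\min\{1+\delta\kappa,\ (1-\delta)^{-N}\}\to0.$$

For illustration, fix $\delta$ and let $\kappa=N^x$ and $T\asymp N^y$, where $0<x<1/2$. Take a scalar regressor and $\sup|r|=O(K^{-2})$. Because $J\le N$, a choice $K\asymp(NT)^{1/5}$ meets the bias condition in Assumption 4. Assumption 5 then holds for $y>(2+5x)/3$, a bound that lies below $1+x$. Within this range, adaptation is possible precisely when $y>1+x$. The pairwise error displayed above vanishes only if $y>1+2x$, and with probability tending to one there is no complete period.

## 5. Final comments

Theorem 5 does not settle every configuration. If $\rho_1$ is of smaller order than $\log(N\kappa)$, the iterated estimate loses a factor of at most $\log(N\kappa)$. If $\rho_1$ is too large for (b) but too small for (a), it loses the factor $N_*/N$. We do not know whether $N\rho$ is the threshold in that intermediate range.

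Lee and Robinson (2015) allowed serial dependence and conditional heteroscedasticity. Theorem 2 applies to any larger model containing ours, but we have not extended the sufficiency results in either direction. Independence of the gaps across units is used in an essential way in Lemma 1.

## Appendix A. Proofs of Theorems 1–5

### Proof of Theorems 1 and 3(i)

We establish (4) for $\hat\mu$ under the conditions of Theorem 3(i). Theorem 1 is the case $T_0=0$, $\hat\Omega=\Omega$, and Theorem 3(i) then follows by subtraction.

Absorb $m_0$ in $\lambda$, write $r_t=r(Z_t)$, and define

$$a=\Omega^{-1/2}1_N,\quad \bar a=a/\|a\|,\quad x_t=(I_N,\ \bar ab_t'),\quad u_t=\Omega^{-1/2}U_t,\quad P_t=\Omega^{1/2}\Omega^{S_t}\Omega^{1/2}.\tag{7}$$

Then $\Omega^{-1/2}Y_t=x_t\phi+u_t+ar_t$, where $\phi$ stacks $\phi_1=\Omega^{-1/2}\lambda$ and $\phi_2=\|a\|\theta$. Also $Ex_t'x_t=I$ and $\|x_t\|^2\le CK$.

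Lemma 1(i) gives $EP_t\ge I/(2\rho)$. With $J_t=a'P_ta$, we have $EJ_t=J$ and therefore

$$J_t\le\|a\|^2\le2\rho J,\qquad \|a\|^2\sup r^2\le C\rho K/T.\tag{8}$$

Put $Q_t=\Omega^{1/2}\hat\Omega^{S_t}\Omega^{1/2}$ for $t>T_0$, and $Q_t=0$ otherwise. We may work on the event $\eta=\eta(\hat\Omega)\le1/2$, on which $(1+\eta)^{-1}P_t\le Q_t\le(1-\eta)^{-1}P_t$ for $t>T_0$. Let $G=\sum_tx_t'Q_tx_t$ and

$$\bar G=T\,Ex_t'P_tx_t=T\,\mathrm{diag}\big(EP_t,\ J\|a\|^{-2}I_K\big)\ge TI/(2\rho).$$

By Lemma 2(i) and Assumption 5, $\bar G^{-1/2}(\sum_{t>T_0}x_t'P_tx_t)\bar G^{-1/2}-I$ has spectral norm $o_p(1)$. Hence so has $\bar G^{-1/2}G\bar G^{-1/2}-I$.

Let $\bar d=(0',d'/\|a\|)'$, so that $\bar d'\bar G^{-1}\bar d=V$. Then

$$d'(\hat\theta-\theta)=\sum_t\hat g_t'u_t+\bar d'G^{-1}R,\qquad \hat g_t=Q_tx_tG^{-1}\bar d,\qquad R=\sum_tx_t'Q_tar_t.$$

Put $g_t=P_tx_t\bar G^{-1}\bar d=P_ta\,b_t'd/(TJ)$, so that $\sum_tg_t'u_t=V^{1/2}\mathcal N_T$. For $t>T_0$,

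$$\hat g_t-g_t=(Q_t-P_t)x_tG^{-1}\bar d+P_tx_t(G^{-1}-\bar G^{-1})\bar d.$$

The preceding approximations give $\sum_{t>T_0}\|\hat g_t-g_t\|^2=o_p(V)$. These vectors are independent of $\{u_t:t>T_0\}$, and $\sum_{t\le T_0}g_t'u_t$ has variance $VT_0/T$. Thus $\sum_t(\hat g_t-g_t)'u_t=o_p(V^{1/2})$.

Given all the $S_t$ and the first $T_0$ periods, the summands of $R$ are independent and centred, by Assumption 4. The conditional mean of $\|R\|^2$ is at most $CK\sup r^2\sum_tJ_t=O_p(K^2)$. Consequently

$$|\bar d'G^{-1}R|^2\le(\bar d'G^{-1}\bar d)\|G^{-1}\|\|R\|^2=O_p(V\rho K^2/T)=o_p(V).$$

Since $\mu=d'\theta+r(z)-r(z_0)$, this proves (4).

Finally, $EJ_t^2\le2\rho J^2$ and $E(b_t'd)^4\le CK\|d\|^4$. Hence $V^{-2}\sum_tE(g_t'u_t)^4\le C\rho K/T\to0$, and Lyapunov's theorem applies. ∎

### Proof of Theorem 2

The argument adapts the van Trees inequality (Gill and Levit, 1995), using a direction of differentiation that depends on ancillary statistics. All constants in this proof are universal. If $\kappa=\infty$, replace it by a finite $\kappa\ge27$ with $\rho_1\ge\rho_2$, which leaves $\rho$ unchanged.

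*The submodel.* Let $\ell$ be the largest integer not exceeding $N$ such that $(1-\delta)^\ell\ge1/(2\rho)$. Since $\delta\le1/2$ and $\rho\le\rho_2$, we have $\ell\ge1$ and

$$1/(2\rho)\le(1-\delta)^\ell\le1/\rho.\tag{9}$$

Let $A$ consist of the first $\ell$ units and $B$ of the others, with indicator vectors $1_A$ and $1_B$. Let $\mathcal E=\{w:w'1_A=w'1_B=0\}$ and $k=\kappa/9\ge3$. For $\beta\in\mathcal E$ with $\|\beta\|\le1$, take

$$U_t=\sqrt3\,\big\{\sqrt k\,X_t+\ell^{-1/2}(\xi_{1t}+\beta'X_t)1_A+\sqrt k\,\xi_{2t}1_B\big\}.$$

Here $X_t$ is standard Gaussian on $\mathcal E$, the scalars $\xi_{1t}$ and $\xi_{2t}$ are standard normal, and all are independent.

For any vector $x$ and scalar $v$, whenever $\|\beta\|\le1$,

$$\|x+v\beta\|^2+v^2\ge(\|x\|^2+v^2)/3.\tag{10}$$

If $w_{\mathcal E}$ is the projection of $w$ on $\mathcal E$ and $v=\ell^{-1/2}w'1_A$, then

$$w'\Omega w=3\{\|\sqrt k\,w_{\mathcal E}+v\beta\|^2+v^2+k(w'1_B)^2\}.$$

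By (10) this is at least $\|w\|^2$. For a coordinate vector it is at most $6k+9\le\kappa$. Thus Assumption 3 holds.

Take $\lambda=0$ and $m=(3/\ell)^{1/2}\vartheta g$, where $g=b'd/\|d\|$. Write $g_t=g(Z_t)$, so that $Eg_t^2=1$. Then $\mu=(3/\ell)^{1/2}\|d\|\vartheta$. Rescaling $\hat\mu$ correspondingly,

$$(\hat\mu-\mu)^2/V=I(\beta)(\hat\vartheta-\vartheta)^2,$$

where $I(\beta)=3TJ/\ell$ is the Fisher information for $\vartheta$ when $\beta$ is known.

*The observations.* Let $\mathcal E_t=\mathcal E\cap\mathbb R^{S_t}$, and let $X_t^\circ$ be the projection of $X_t$ on $\mathcal E_t$. The observed part of $Y_t$ is equivalent to $X_t^\circ$ together with the averages over $S_t\cap A$ and $S_t\cap B$. Multiplied by $(\ell/3)^{1/2}$, these averages are

$$y_{1t}=\vartheta g_t+\beta'X_t^\circ+\xi_{1t}+(\beta+p_A)'(X_t-X_t^\circ),$$

$$y_{2t}=\vartheta g_t+(k\ell)^{1/2}\xi_{2t}+p_B'(X_t-X_t^\circ).$$

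Here, for $D=A,B$, the vector $p_D=(k\ell)^{1/2}(1_{S_t\cap D}/|S_t\cap D|-1_D/|D|)$ lies in $\mathcal E$ and is orthogonal to $\mathcal E_t$. An average over an empty set is omitted.

The law of $\mathcal D=\{Z_t,S_t,X_t^\circ:t\le T\}$ does not involve $(\vartheta,\beta)$. Given $\mathcal D$, the pairs $(y_{1t},y_{2t})$ are independent Gaussian vectors. Their covariance matrices $\Psi_t$ depend only on $S_t$ and $\beta$. Padding $\Psi_t^{-1}$ with zeros for omitted averages, put

$$\psi_{0t}=1_2'\Psi_t^{-1}1_2,\qquad \psi_{1t}=(\Psi_t^{-1}1_2)_1,\qquad \psi_{2t}=(\Psi_t^{-1})_{11}.$$

If $j<\ell$ members of $A$ are missing, then $\|p_A\|^2=kj/(\ell-j)$, and (10) gives $\Psi_{t,11}\ge(1+kj/\ell)/3$. Also $\Psi_{t,22}\ge k\ell\ge\rho/9$. Since $\|p_B\|^2\le k\ell$, the squared correlation between the two averages is at most $1/2$. Hence $\Psi_t\ge\mathrm{diag}(\Psi_t)/4$.

For binomial $j$ we have $E(j+1)^{-1}\le1/(\ell\delta)$. Therefore

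$$E(1+kj/\ell)^{-1}\le(1-\delta)^\ell+\min\{1,2/(k\delta)\}\le C/\rho,$$

and so $E\psi_{0t}\le C/\rho$ and $E\psi_{2t}\le C/\rho$.

Let $\chi_t=1(A\subset S_t)$. When $\chi_t=1$, we have $p_A=0$, $1\le\Psi_{t,11}\le2$ and $|\Psi_{t,12}|\le(k\ell)^{1/2}\le\Psi_{t,22}/\sqrt3$. On this event it follows that

$$\psi_{0t}\ge1/2,\qquad\psi_{1t}\ge1/5,\qquad\psi_{2t}\le4.$$

Since $I(\beta)=TE\psi_{0t}$, (9) gives

$$T/(4\rho)\le I(\beta)\le CT/\rho.\tag{11}$$

*An unfavourable direction.* For $\alpha>0$, put $\nu=-\alpha\sum_t\chi_tg_tX_t^\circ$, which is a function of $\mathcal D$. Given $\mathcal D$, the Fisher information for $(\vartheta,\beta)$ in the direction $(1,\nu)$ is at most

$$\sum_t\big\{g_t^2\psi_{0t}+2g_t\psi_{1t}\nu'X_t^\circ+\psi_{2t}(\nu'X_t^\circ)^2+2\psi_{2t}\|\nu\|^2\big\}.\tag{12}$$

The first three terms come from the mean. For the last, write $\Psi_t=MM'$, where $M$ holds the coefficients of the standard Gaussian variables in $y_{1t}$ and $y_{2t}$. The derivative $\dot M$ has a first row of norm at most $\|\nu\|$ and is otherwise zero. Thus

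$$\tfrac12\|\Psi_t^{-1/2}\dot\Psi_t\Psi_t^{-1/2}\|_F^2\le2\|\Psi_t^{-1/2}\dot M\|_F^2\le2\psi_{2t}\|\nu\|^2.$$

Given the patterns and regressors, the $X_t^\circ$ are independent and symmetric, with covariance matrices at most $I$. They satisfy $E\|X_t^\circ\|^2=\dim\mathcal E_t$ and $E\|X_t^\circ\|^4\le3N^2$. Moreover $E(\dim\mathcal E_t\mid\chi_t=1)\ge N/2-2\ge N/4$. Expanding $\nu$ and discarding terms that are odd in some $X_t^\circ$, we obtain for each $\beta$

$$E\sum_t2g_t\psi_{1t}\nu'X_t^\circ\le-\frac{\alpha TN}{20\rho},\qquad E\|\nu\|^2\le\frac{\alpha^2TN}{\rho},$$

$$E\sum_t\psi_{2t}\{(\nu'X_t^\circ)^2+2\|\nu\|^2\}\le C\alpha^2\Big(\frac{T^2N}{\rho^2}+\frac{TN^2}{\rho}\Big).\tag{13}$$

*The Bayes risk.* Give $\vartheta$ the density $\omega^{-1}\cos^2\{\pi\vartheta/(2\omega)\}$ on $[-\omega,\omega]$, whose Fisher information is $\pi^2/\omega^2$. Independently, give each coordinate of $\beta$ in an orthonormal basis of $\mathcal E$ the same density with half-width $N^{-1/2}$. Then $\|\beta\|\le1$.

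Let $\mathcal S$ be the derivative, in the direction $(1,\nu)$, of the logarithm of the prior density times the conditional likelihood. Let $\bar\vartheta$ be $\hat\vartheta$ truncated to $[-\omega,\omega]$. Integration by parts in $(\vartheta,\beta)$, with the data fixed, gives $E(\bar\vartheta-\vartheta)\mathcal S=1$. Hence

$$E\{I(\beta)(\bar\vartheta-\vartheta)^2\}\;E\{\mathcal S^2/I(\beta)\}\ge1.$$

The likelihood part of $\mathcal S$ is centred given $(\vartheta,\beta,\mathcal D)$. The prior part has second moment $\pi^2(\omega^{-2}+N\|\nu\|^2)$ given $\mathcal D$. By (11)–(13), there are constants $c_1$ and $C_1$ such that

$$E\{\mathcal S^2/I(\beta)\}\le1-c_1\alpha N+C_1\alpha^2N(N+T/\rho)+C_1\rho/(T\omega^2).$$

Take $\alpha=c_1/\{2C_1(N+T/\rho)\}$ and $\omega^2=8C_1^2\rho/(c_1^2\gamma T)$. The right side becomes $1-c_1^2\gamma/(8C_1)$, so the Bayes risk of $\bar\vartheta$ is at least $1+c_1^2\gamma/(8C_1)$.

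The loss of $\bar\vartheta$ exceeds neither that of $\hat\vartheta$ nor $4\omega^2I(\beta)\le C/\gamma$. The theorem follows on taking $c$ small enough. ∎

### Proof of Theorem 3(ii)

Clearly $T_0=o(T)$. The number $n$ of complete periods among the first $T_0$ is binomial with mean at least $T_0/\rho_2$, so $n/(N+K^2)\to_p\infty$.

Condition on the patterns and regressors. Stack the $u_t'$ and $r_t$ of those periods in $\mathbf u$ and $\mathbf r$. Then

$$\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}=n^{-1}(\mathbf u+\mathbf ra')'M(\mathbf u+\mathbf ra'),$$

where $M$ is an orthogonal projection of rank at least $n-K-1$.

For a unit vector $w$ and $p\ge1$, the scalar case of Lemma 2(ii) gives $|w'\mathbf u'M\mathbf uw-\mathrm{tr}M|\le C\{(np)^{1/2}+p\}$ with probability at least $1-2e^{-p}$. A union bound over a $1/4$-net of at most $9^N$ points shows that $\|n^{-1}\mathbf u'M\mathbf u-I\|=o_p(1)$. By (8), $n^{-1}\|\mathbf ra'\|^2\to0$. Hence $\eta(\hat\Omega)\to_p0$. ∎

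### Proof of Theorem 4

The condition $T_0\le T$ implies that $N,K,L\le T$ and $\rho_1N_*/T\le\varepsilon^2$.

Put $\Omega_j=\Omega+\tau_jI$. In round $j$, define $a$, $\bar a$, $x_t$, $u_t$, $P_t$ and $\phi$ as in (7), with $\Omega_j$ in place of $\Omega$, and put $H=(EP_t)^{-1}$. We retain the notation $J_t=1_N'\Omega^{S_t}1_N$. Since $\Omega_j\ge\Omega$, we have $a'P_ta\le J_t$ and $Eu_tu_t'\le I$, and the second bound in (8) remains valid. Lemma 1(i) gives $\|H\|\le h_j\le2\rho_1$.

*The design.* Let $F=C_2N_*$, where $C_2\ge12$ is a sufficiently large constant. For $\varepsilon$ small enough, with probability at least $1-C/T$ the following hold in every round:

$$\max_{t\le T}\mathrm{tr}(HP_t)\le F,\qquad \sum_{t\in\mathcal I_j'}P_t\otimes P_t\ge\frac{n_j}2H^{-1}\otimes H^{-1},\tag{14}$$

$$\sum_{t\in\mathcal I_j}x_t'P_tx_t\ge\frac{n_j}{2h_j}I,\qquad \sum_{t\in\mathcal I_j}J_t\le2n_jJ.\tag{15}$$

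The first inequality follows from Lemma 1(iii) with $p=3\log T$. The others follow from Lemma 2(i), as we now check.

- After multiplication on both sides by $H^{1/2}\otimes H^{1/2}$, the summands in (14) have norm at most $h_j^2$. By Lemma 1(ii) their mean is at least $I$. The failure probability is at most $N^2\exp\{-n_j/(8h_j^2)\}$.
- The first inequality in (15) fails with probability at most $(N+K)\exp\{-cn_j/(h_jK)\}$.
- By (8), the second fails with probability at most $\exp\{-n_j/(6\rho)\}$.

Each exponent is at most $-c\varepsilon^{-2}\log T$, by the definition of $N_*$.

Condition on all the $S_t$ and on the $Z_t$ in the blocks $\mathcal I_j$, and suppose that (14) and (15) hold. We show inductively that

$$|w'(\hat\Omega_j-\Omega)w|\le\tfrac14w'\Omega_jw\quad\text{for all }w\in\mathbb R^{S_t},\ t\le T.\tag{16}$$

This is true for $j=0$, because $\|\Omega\|\le N\kappa\le\tau_0/4$.

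Suppose it holds for $j-1$, and condition also on the earlier blocks. Since $\Omega_{j-1}\le2\Omega_j$, the quadratic form of $\hat\Omega_{j-1}+\tau_jI$ lies between those of $\Omega_j/2$ and $3\Omega_j/2$ on each $\mathbb R^{S_t}$. Thus $Q_t=\Omega_j^{1/2}W_t\Omega_j^{1/2}$ satisfies $\tfrac23P_t\le Q_t\le2P_t$.

*Step 1.* With sums over $\mathcal I_j$ and $G=\sum x_t'Q_tx_t$,

$$\hat\phi-\phi=G^{-1}\sum x_t'Q_tu_t+G^{-1}\sum x_t'Q_tar_t,\qquad \|G^{-1}\|\le3h_j/n_j\le3\varepsilon^2/N_*.$$

The first term is linear in the $e_t$, with covariance matrix at most $2G^{-1}$. By the projection property of least squares and (15), the second has squared norm at most $\|G^{-1}\|\sum r_t^2a'Q_ta\le CK\|G^{-1}\|$. Lemma 2(iii) therefore shows that, with probability at least $1-4T^{-3}$,

$$\|\hat\phi_1-\phi_1\|^2\le C\varepsilon^2\frac{N+K+\log T}{N_*},\qquad \|\hat\phi_2-\phi_2\|^2\le C\varepsilon^2\frac{K+\log T}{N_*}.$$

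Put $\zeta=\phi_1-\hat\phi_1$ and $f(z)=b(z)'(\phi_2-\hat\phi_2)+\|a\|r(z)$. Using (8), we get $\|\zeta\|\le C\varepsilon$ and $\sup|f|\le C\varepsilon$. Also $f$ has mean zero under the law of $Z_t$.

*Step 2.* Condition further on block $\mathcal I_j$. For $t\in\mathcal I_j'$,

$$v_t=\Omega_j^{-1/2}\hat U_t=\zeta+\Lambda w_t,\qquad \Lambda=(\Omega_j^{-1/2}\Gamma,\ \bar a),\qquad w_t=(e_t',f(Z_t))'.$$

The elements of the $w_t$ are independent, centred and uniformly sub-Gaussian, and $\|\Lambda\|\le2$. The matrix $Ev_tv_t'$ does not depend on $t$, and is within $C\varepsilon^2$ of $\Omega_j^{-1/2}\Omega\,\Omega_j^{-1/2}$ in norm.

By (14), equation (6) has a unique solution, which is symmetric. The matrix $\Omega_j^{-1/2}\hat\Omega_j\Omega_j^{-1/2}-Ev_tv_t'$ is the matrix $\Delta$ of Lemma 3, with $h=h_j$, $n=n_j$ and $\sigma^2\le C_2\varepsilon^2$. Apply that lemma with $P=P_t$ for each $t\le T$. Because $F/h_j\ge6\log T$, with probability at least $1-4T^{-3}$,

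$$|w'(\hat\Omega_j-\Omega)w|\le C\varepsilon\,w'\Omega_jw\quad\text{for all }w\in\mathbb R^{S_t},\ t\le T.\tag{17}$$

The constant does not depend on $j$, since the preceding round entered only through (16). For $\varepsilon$ small enough, (17) implies (16), which completes the induction.

Sum the failure probabilities over the $L\le T$ rounds. Since $\Omega_L=\Omega+I\le2\Omega$, the result follows from (17) with $j=L$. ∎

### Proof of Theorem 5

(i) Otherwise $\gamma\ge\gamma_0>0$ along a subsequence. For any estimate, Theorem 2 then supplies models with $r=0$ in which

$$E\min\{(\hat\mu-\mu)^2/V,\ 1/(c\gamma_0)\}\ge1+c\gamma_0/2.$$

If $\hat\mu$ were adaptive, Theorem 1 would make $(\hat\mu-\mu)/V^{1/2}$ asymptotically standard normal in these models. The left side would then have a limit of at most one, a contradiction.

(ii) The first case is Theorem 3. In the second, take $\varepsilon=\{(L+\rho_1)N_*/T\}^{1/4}$. By (5), $T_0\le C\varepsilon^2T=o(T)$, so Theorems 4 and 3(i) apply.

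(iii) Necessity is part (i). Suppose that $N\rho/T\to0$. Under (a), $\rho_2=O(\rho)$, and Assumption 5 gives the first condition in (ii).

Under (b), use the same estimate for those $T$ at which $\rho_2\le\rho_1$. For the others, $\rho=\rho_1=O(N)$, $L=O(\rho)$ and $N_*=O(N+K^2+K\log T)$. With $x=\rho K/T\to0$, Assumption 5 gives

$$x\log T=x\log(1/x)+x\log(\rho K)\to0.$$

Hence the second condition in (ii) holds along these $T$. ∎

## Appendix B. Lemmas 1–3

**Lemma 1.** *Let $\Sigma$ be positive definite, and let $S$ be distributed as $S_t$ in Assumption 2. Put $P_S=\Sigma^{1/2}\Sigma^S\Sigma^{1/2}$ and $\bar P=EP_S$, and let $h\ge1+2\delta\max_i\Sigma_{ii}/\lambda_{\min}(\Sigma)$. Then:*

*(i) $\bar P\ge I/h$ and $\bar P\ge(1-\delta)^NI$.*

*(ii) $E(P_S\otimes P_S)\ge\bar P\otimes\bar P$.*

*(iii) For $p>0$, with probability at least $1-e^{-p}$,*

$$\mathrm{tr}(\bar P^{-1}P_S)\le N+2h\{(N\delta p)^{1/2}+p\}.$$

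**Proof.** The matrix $P_S$ is the orthogonal projection on $\Sigma^{1/2}\mathbb R^S$. It equals $I$ when no unit is missing, which gives the second bound in (i).

For the first, write $s_i=1(i\in S)$. Given $w$, put $\tilde w_i=w_is_i/(1-\delta_i)$, $u=\Sigma^{1/2}w$ and $\tilde u=\Sigma^{1/2}\tilde w$. Then $P_S\tilde u=\tilde u$, $E\tilde u=u$, and

$$E\|\tilde u\|^2=\|u\|^2+\sum_i\frac{\delta_i}{1-\delta_i}\Sigma_{ii}w_i^2\le h\|u\|^2.$$

Thus $\|u\|^4=\{E(P_Su)'\tilde u\}^2\le h\|u\|^2\,u'\bar Pu$.

For (ii), let $M_i=E(P_S\mid s_1,\dots,s_i)$. By independence,

$$M_i-M_{i-1}=(s_i-Es_i)D_i,\qquad D_i=E\big(P_{S\cup\{i\}}-P_{S\setminus\{i\}}\mid s_1,\dots,s_{i-1}\big).$$

The difference inside this expectation is a projection of rank one. Hence $D_i\ge0$ and $\mathrm{tr}D_i=1$. Orthogonality of martingale differences gives

$$E(P_S\otimes P_S)-\bar P\otimes\bar P=\sum_i\delta_i(1-\delta_i)E(D_i\otimes D_i)\ge0.$$

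For (iii), the martingale $\mathrm{tr}(\bar P^{-1}M_i)$ starts at $N$. By (i), $0\le\mathrm{tr}(\bar P^{-1}D_i)\le h$. Its increments are therefore bounded by $h$, and their conditional variances sum to at most $N\delta h^2$. By Freedman's (1975) inequality, it ends above $N+x$ with probability at most $\exp\{-x^2/(2N\delta h^2+2hx/3)\}$. Take $x=2h\{(N\delta p)^{1/2}+p\}$. ∎

The next lemma collects known inequalities.

**Lemma 2.** *(i) Let $G$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $EG$. For $0<x\le1$,*

$$P\{\lambda_{\min}(G)\le(1-x)\mu_-\}\le De^{-x^2\mu_-/(2R)},\qquad P\{\lambda_{\max}(G)\ge(1+x)\mu_+\}\le De^{-x^2\mu_+/(3R)}.$$

*(ii) Let $\xi_i$ be independent and centred, with $E\exp(\xi_i^2/C_0)\le2$. Let $a_{ij}=a_{ji}$ be a finite array of vectors in a Euclidean space. For $p\ge1$, with probability at least $1-2e^{-p}$,*

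$$\Big\|\sum_{i,j}a_{ij}(\xi_i\xi_j-E\xi_i\xi_j)\Big\|\le C\{\alpha_1+p^{1/2}(\alpha_2+\alpha_3)+p\alpha_4\},$$

*where*

$$\alpha_1^2=\sum_{i,j}\|a_{ij}\|^2,\qquad \alpha_2=\sup_{\sum x_{ij}^2\le1}\Big\|\sum_{i,j}a_{ij}x_{ij}\Big\|,$$

$$\alpha_3^2=\sup_{\|x\|\le1}\sum_j\Big\|\sum_ia_{ij}x_i\Big\|^2,\qquad \alpha_4=\sup_{\|x\|,\|y\|\le1}\Big\|\sum_{i,j}a_{ij}x_iy_j\Big\|.$$

*(iii) For the same $\xi_i$ and $p$, and any matrix $B$, $\|B\xi\|\le C(\|B\|_F+p^{1/2}\|B\|)$ with probability at least $1-2e^{-p}$.*

Part (i) follows from Theorem 1.1 of Tropp (2012). Part (ii) is the Hilbert space case of Corollary 16 in the arXiv version of Adamczak et al. (2020). Their version of $\alpha_3$ omits diagonal terms, which changes it by at most $\max_i\|a_{ii}\|\le\alpha_2$. Part (iii) follows by applying (ii) to the scalar array $B'B$.

The last lemma bounds the error in (6) without a logarithmic factor.

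**Lemma 3.** *Let $H$ be positive definite with $\|H\|\le h$. Let $P,P_1,\dots,P_n$ be nonrandom orthogonal projections on $\mathbb R^N$ such that*

$$\mathrm{tr}(HP)\le F,\quad\max_t\mathrm{tr}(HP_t)\le F,\quad \sum_tP_t\otimes P_t\ge\frac n2H^{-1}\otimes H^{-1},\quad \sigma^2:=\frac{hF}n\le1.$$

*Let $Q_t$ be nonrandom with $P_t/2\le Q_t\le2P_t$, and put $\mathcal G(M)=\sum_tQ_tMQ_t$. Let $v_t=\zeta+\Lambda w_t$, where $\|\zeta\|\le1$, $\|\Lambda\|\le2$, and the elements of all the $w_t$ are as in Lemma 2(ii). Then*

$$\Delta=\mathcal G^{-1}\Big\{\sum_tQ_t(v_tv_t'-Ev_tv_t')Q_t\Big\}$$

*satisfies $\|P\Delta P\|\le C\sigma$ with probability at least $1-4N^2e^{-F/h}$.*

**Proof.** The map $\mathcal G$ is self-adjoint for the trace inner product $\langle\cdot,\cdot\rangle$, and has matrix $\sum_tQ_t\otimes Q_t$. Hence $\mathcal G^{-1}\le(8/n)H\otimes H$.

For vectors $u$ and $y$, put $A_t=Q_t\mathcal G^{-1}(yu')Q_t$. Then

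$$y'\Delta u=\sum_t\langle A_t,\ v_tv_t'-Ev_tv_t'\rangle,\tag{18}$$

$$\sum_t\|A_t\|_F^2\le4\langle yu',\mathcal G^{-1}(yu')\rangle\le\frac{32}n(u'Hu)(y'Hy).\tag{19}$$

For vectors $x$ and $\tilde x$, the Cauchy–Schwarz inequality for $\mathcal G^{-1}$ gives

$$(x'A_t\tilde x)^2\le\frac{64}{n^2}(u'Hu)(y'Hy)(x'Q_tHQ_tx)(\tilde x'Q_tHQ_t\tilde x).\tag{20}$$

Here $\|Q_tHQ_t\|\le4h$ and $\mathrm{tr}(Q_tHQ_t)\le4F$.

Decompose the range of $P$ according to the eigenvalues of $PHP$. For $l\ge0$, put $\chi_l=2^{-l}h$. Let $\mathcal V_l$ be the span of the eigenvectors with eigenvalues in $(\chi_l/2,\chi_l]$, let $\Pi_l$ be the projection on it, and put $F_l=\mathrm{tr}(H\Pi_l)$. Then

$$\sum_lF_l\le F,\qquad \dim\mathcal V_l\le2F/\chi_l.$$

At most $N$ of these spaces are nonzero, and we consider only those.

Fix $k\ge l$ and a unit vector $u\in\mathcal V_l$. By (18), $\Pi_k\Delta u$ is the sum of a centred quadratic form and a linear form in the $w_t$, both with values in $\mathcal V_k$. In direction $y\in\mathcal V_k$, the quadratic form has a block diagonal matrix, whose $t$th block is the symmetric part of $\Lambda'A_t\Lambda$. In the notation of Lemma 2(ii), (19) gives

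$$\alpha_1^2\le C\chi_lF_k/n,\qquad\alpha_2^2\le C\chi_l\chi_k/n.$$

Block diagonality and (20) give

$$\alpha_3^2\le C\chi_l\chi_khF/n^2\le C\chi_l\chi_k/n,\qquad \alpha_4\le Ch(\chi_l\chi_k)^{1/2}/n.$$

For $\alpha_3$, we have taken the supremum in (20) over unit $y\in\mathcal V_k$, and then summed over $\tilde x$ running through the columns of $\Lambda$. By (19), the matrix of the linear form has squared Frobenius norm at most $C\chi_lF_k/n$ and squared spectral norm at most $C\chi_l\chi_k/n$.

Apply Lemma 2(ii) and (iii) with $p=5F/\chi_l$ at each point of a $1/2$-net of the unit sphere of $\mathcal V_l$. The net can be chosen with at most $5^{2F/\chi_l}$ points. Outside an event of probability at most $4e^{-F/h}$, we obtain

$$\|\Pi_k\Delta\Pi_l\|\le C\big\{\sigma2^{-l/2}(F_k/F)^{1/2}+\sigma2^{-k/2}+\sigma^22^{-(k-l)/2}\big\}.\tag{21}$$

Take a union bound over the at most $N^2$ pairs $(k,l)$. The matrix $\Delta$ is symmetric, and $\|P\Delta P\|$ is at most the spectral norm of the array of block norms. The first two terms in (21) have squares summing over $k\ge l$ to at most $C\sigma^2$. The third has row and column sums at most $C\sigma^2$. Hence $\|P\Delta P\|\le C(\sigma+\sigma^2)\le C\sigma$. ∎
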